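# Sharp Tail Conditions for Follow-the-Perturbed-Leader with Unbounded Perturbations in Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Follow-the-Perturbed-Leader (FTPL) in $K$-armed bandits, with learning rate proportional to $1/\sqrt t$ and perturbations whose right and left tails have indices $\alpha>1$ and $\beta$. Lee, Honda, Ito and Oh (2025) proved $O(\sqrt{KT})$ adversarial regret when $\beta\ge\alpha+2$, and a Best-of-Both-Worlds (BOBW) guarantee when also $\alpha=2$. We replace these sufficient conditions by a classification. The adversarial regret is $O(\sqrt{KT})$ whenever $\beta>1$ and $\beta\ge\alpha/2$, and for positive densities both conditions are necessary. For all $\alpha,\beta>1$ and $K\ge3$, the worst exponent of $T$ in the regret on a fixed stochastic instance is exactly
$$\min\Big\{\frac12,\ 1-\frac{\min\{\alpha,\beta\}}{2\max\{1,\alpha-1\}}\Big\}.$$
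BOBW holds if and only if $\alpha=2\le\beta$, and the optimal arm need not be unique. Two-armed bandits follow a different formula. In particular, one minimax optimal perturbation has logarithmic stochastic regret with two arms, but regret at least $T^{1/2-\varepsilon}$ on suitable three-armed instances, for every $\varepsilon>0$.

## 1 Introduction

A multi-armed bandit is a game of $T$ rounds. In round $t$ the environment fixes a loss vector $\ell_t\in[0,1]^K$, and the learner picks an arm $I_t\in[K]$ and sees only $\ell_{t,I_t}$. The best possible regret is of order $\sqrt{KT}$ against an adversary [2] and of order $\log T$ for i.i.d. losses [8]. A policy attaining both rates without knowing the environment is called Best-of-Both-Worlds (BOBW). The standard example is Follow-the-Regularized-Leader (FTRL) with the $1/2$-Tsallis entropy [15].

Follow-the-Perturbed-Leader (FTPL) replaces the optimization step of FTRL by random perturbations. Abernethy et al. [1] obtained $O(\sqrt{KT\log K})$ regret through the hazard rate, and Kim and Tewari [7] suggested that polynomial tails could remove the logarithm. Honda et al. [4] proved BOBW for the Fréchet distribution with shape 2. Lee et al. [10] treated one-sided Fréchet-type distributions of any index $\alpha>1$. For $\alpha\ne2$ they obtained polynomial upper bounds on the stochastic regret, without matching lower bounds.

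The work closest to ours is Lee et al. [11], which allows a left tail of index $\beta$. Their Theorem 4.1 and Corollary 4.2 assume $\beta\ge\alpha+2$. They give $O(\sqrt{KT})$ adversarial regret, and logarithmic stochastic regret if $\alpha=2$ and the optimal arm is unique. That paper also shows that the standard analysis of symmetric perturbations works for two arms and breaks down for three. It does not show that the regret itself can change between these cases. Later BOBW results for FTPL use one-sided perturbations, either in richer problems [3] or with data-dependent learning rates [9].

**Contribution.** We determine the effect of both tails on the regret under the learning rate $\eta_t=m/\sqrt t$ used in [4, 10, 11]. In the adversarial setting the left tail may be much heavier than the right one.

**Proposition 1.1 (adversarial, informal).** *FTPL can be tuned to have $O(\sqrt{KT})$ regret if and only if $\beta>1$ and $\beta\ge\alpha/2$. For $1<\beta<\alpha/2$ and large $T$, the best tuning gives $\Theta(K^{\frac12+\frac1{2\alpha}}\sqrt T)$.*

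In the stochastic setting we find the exact growth exponent.

**Proposition 1.2 (stochastic, informal).** *For $K\ge3$ and $\alpha,\beta>1$, the supremum over instances of the exponent of $T$ in the regret is as follows. BOBW holds if and only if $\alpha=2\le\beta$.*

| Tail indices | Exponent |
|---|---|
| $\alpha\le2$ | $1-\min\{\alpha,\beta\}/2$ |
| $\alpha>2$ and $\beta\ge\alpha$ | $(\alpha-2)/(2\alpha-2)$ |
| $\alpha>2$ and $\alpha-1<\beta<\alpha$ | $1-\beta/(2\alpha-2)$ |
| $\beta\le\alpha-1$ | $1/2$ |

For one-sided perturbations, the first two rows show that the exponents of [10] are tight. The last two rows describe behavior that does not occur with two arms.

## 2 Preliminaries

The pseudo-regret is $\mathrm{Reg}(T)=\max_i\mathbb E\sum_{t\le T}(\ell_{t,I_t}-\ell_{t,i})$. An adversary may choose $\ell_t$ as a function of the past, and $\mathrm{Reg}^*(T)$ denotes the supremum over adversaries. In a stochastic instance the $\ell_t$ are i.i.d. with mean $\mu$. We write $\Delta_i=\mu_i-\min_j\mu_j$, assume that some gap is positive, and let $\Delta$ be the smallest positive gap.

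For $\lambda\in\mathbb R^K$, let $\underline\lambda_i=\lambda_i-\min_j\lambda_j$. An arm with $\underline\lambda_i=0$ is a *leader*. Throughout, $K\ge2$, and $c,C$ are positive constants that depend only on the perturbation distribution.

### 2.1 The Follow-the-Perturbed-Leader policy

Given $\hat L_t=\sum_{s<t}\hat\ell_s$, FTPL draws $r_{t,1},\dots,r_{t,K}$ i.i.d. from a distribution $\mathcal D$ and plays
$$I_t=\arg\min_i\{\eta_t\hat L_{t,i}-r_{t,i}\},\qquad \eta_t=m/\sqrt t,$$
where $m>0$ may depend on $K$. The arm-selection probabilities are $w_t=\phi(\eta_t\hat L_t)$, where $\phi_i(\lambda)=\Pr[i=\arg\min_j(\lambda_j-r_j)]$.

The loss estimator is $\hat\ell_t=\ell_{t,I_t}N_te_{I_t}$. Here $N_t$ comes from geometric resampling [12], so it is geometric with mean $1/w_{t,I_t}$. A geometric variable $N$ of mean $1/w$ satisfies $\mathbb E[N(N+1)\cdots(N+k-1)]=k!/w^k$. Hence, given the past and $\ell_t$,
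$$\mathbb E\hat\ell_{t,i}=\ell_{t,i},\qquad \mathbb E\hat\ell_{t,i}^{\,2}\ge \ell_{t,i}^2/w_{t,i},\qquad \mathbb E\hat\ell_{t,i}^{\,k}\le k!\,w_{t,i}^{1-k}\quad(k\in\mathbb N).\tag{1}$$
All our results also hold for exact importance weighting, $N_t=1/w_{t,I_t}$.

### 2.2 Assumptions on perturbations

Let $f$ and $F$ be the density and distribution function of $\mathcal D$, and let $\bar F=1-F$.

**Definition 2.1.** For $\alpha>1$ and $\beta>0$, we write $\mathcal D\in\mathfrak T_{\alpha,\beta}$ if, for all $x\ge0$,
$$f(x)\le C(1+x)^{-\alpha-1},\qquad \bar F(x)\ge c(1+x)^{-\alpha},\qquad f(-x)\le C(1+x)^{-\beta-1},$$
and, in the case $\beta<\alpha$ only, also $F(-x)\ge c(1+x)^{-\beta}$.

We need no unimodality, no derivative of $f$, and no monotonicity of $f/F$. The assumptions of [10] on quantiles and hazard rates give $\bar F(x)=\Theta((1+x)^{-\alpha})$ and $f(x)\le C\bar F(x)/(1+x)$. Thus $\mathfrak T_{\alpha,\beta}$ contains the family $\mathcal U_{\alpha,\beta}$ of [11], which joins two such tails. Exponential or bounded left tails satisfy the definition for every $\beta\ge\alpha$.

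From now on $\mathcal D\in\mathfrak T_{\alpha,\beta}$ and $\gamma=\min\{\alpha,\beta\}$.

### 2.3 Standard analysis techniques

We measure stability by
$$\rho_i(\lambda)=\sup_{h>0}\frac{\phi_i(\lambda)-\phi_i(\lambda+he_i)}{h\,\phi_i(\lambda)},$$
which dominates the ratio $-\phi_i'/\phi_i$ of [11]. The next lemma is the potential argument of [1] with a decreasing learning rate. Appendix A contains a proof.

**Lemma 2.2.** *If $\beta>1$, then for every arm $i$,*
$$\mathbb E\sum_{t\le T}(\ell_{t,I_t}-\ell_{t,i})+\mathbb E\underline{\hat L}_{T+1,i}\le \frac{CK^{1/\alpha}}{\eta_T}+\sum_{t\le T}\eta_t\,\mathbb E\sum_j\rho_j(\eta_t\hat L_t).$$

## 3 Adversarial regret with a heavy left tail

The analyses in [4, 10, 11] bound the stability of each arm by its rank. For a heavy left tail we bound the sum over arms instead.

**Theorem 3.1.** *Let $\sigma_i$ be the rank of $\lambda_i$ in increasing order. For every $\lambda\in\mathbb R^K$ we have $\rho_i(\lambda)\le C$. Moreover:*

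1. *If $\beta\ge\alpha/2$, then $\sum_i\rho_i(\lambda)\le CK^{1-1/\alpha}$.*
2. *If $\beta\ge\alpha$, then $\rho_i(\lambda)\le C\sigma_i^{-1/\alpha}$.*
3. *If $\beta\ge\alpha+1$, then $\rho_i(\lambda)\le C/\underline\lambda_i$.*

Parts 2 and 3 give the conclusion of [11, Theorem 4.1] under a weaker hypothesis. Our regret bounds need neither of them.

The threshold $\alpha/2$ has the following origin. An arm that trails by $u$ can win through its own perturbation, with probability about $u^{-\alpha}$. It can also win because the arms ahead receive very negative perturbations, which costs $u^{-\beta}$ for each of them. If $2\beta\ge\alpha$, two arms ahead at comparable distances suffice to control the second route. The arms with no such pair ahead are geometrically spaced, and contribute only $O(\log K)$ in total.

Part 1 and Lemma 2.2 give the following bound.

**Corollary 3.2.** *If $\beta>1$ and $\beta\ge\alpha/2$, then $\mathrm{Reg}^*(T)\le C(mK^{1-1/\alpha}+K^{1/\alpha}/m)\sqrt T$. For $m=K^{1/\alpha-1/2}$ this is $O(\sqrt{KT})$.*

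Neither condition can be relaxed.

**Theorem 3.3.** *Fix $K$ and $m$.*

1. *If $\beta\le1$, then $\mathrm{Reg}^*(T)/\sqrt T\to\infty$.*
2. *If $1<\beta<\alpha/2$ and $f>0$ on $\mathbb R$, then for all large $T$,*
$$c\,(mK+K^{1/\alpha}/m)\sqrt T\le\mathrm{Reg}^*(T)\le C\,(mK+K^{1/\alpha}/m)\sqrt T.$$

The minimum over $m$ in part 2 has order $K^{\frac12+\frac1{2\alpha}}\sqrt T$. The adversaries in the proof observe at most the previously played arm.

## 4 Stochastic regret and the BOBW guarantee

Define
$$a=\begin{cases}\gamma,&K=2,\\ \alpha,&K\ge3,\end{cases}\qquad\qquad \theta=\min\Big\{\frac12,\ 1-\frac{\gamma}{2\max\{1,a-1\}}\Big\}.$$
For fixed $K$, an arm that trails by a large $u$ is played with probability between order $u^{-a}$ and order $u^{-\gamma}$. So $\gamma$ governs the cost of exploration and $a$ governs the variance of the estimates. With two arms these indices coincide.

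### 4.1 Upper bound

**Theorem 4.1.** *Let $\beta>1$ and $\gamma\ge a-1$. On every stochastic instance,*
$$\mathrm{Reg}(T)\le C\sum_{i:\Delta_i>0}\Delta_i\sum_{t=1}^T\bigg[\Big(\frac{m}{\Delta_i\sqrt t}\Big)^{\frac{\gamma}{a-1}}+\Big(\frac1{m\Delta_i\sqrt t}\Big)^{\gamma}\bigg]+C_1,$$
*where $C_1$ does not depend on $T$, and $C_1\le CK^4/\Delta^3$ for $m=1$. In particular, if $a=\gamma=2$,*
$$\mathrm{Reg}(T)\le C(m^2+m^{-2})\sum_{i:\Delta_i>0}\frac{1+\log T}{\Delta_i}+C_1.$$

The proof tracks a negative power of each estimated gap, in place of the self-bounding argument of [4, 10, 11]. Lyapunov functions of the estimated gap have been used for Tsallis-INF by Zhan et al. [14] and by Riou and Honda [13], whose two-armed analysis also uses negative powers. Our version allows several optimal arms, as [5, 6] do for FTRL. The additive constant $C_1$ is larger than the $O(K/\Delta)$ term that [11] obtains for the Laplace–Pareto distribution.

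### 4.2 Lower bound

**Theorem 4.2.** *Fix $K$ and $m$.*

1. *On the instance $\ell_t=\mathbf 1-e_1$, we have $\mathrm{Reg}(T)\ge c\sum_{t\le T}(1+m\sqrt t)^{-\gamma}$.*
2. *Let $\beta>1$ and $a>2$. Take any instance with $\mu_1<\mu_2\le\dots\le\mu_K$ and $\varepsilon:=50\Delta_{\min\{3,K\}}/\mu_2\le1$. Then $\mathrm{Reg}(T)\ge c\Delta\,T^{\theta-\gamma\varepsilon}$ for all large $T$.*

Part 2 applies even to deterministic losses. The idea is that if suboptimal arms were played too rarely, some difference of loss estimates would make jumps far larger than its current value. The expected absolute differences would then grow faster than unbiasedness allows.

### 4.3 Classification

**Corollary 4.3.** *For every $K$, $m$ and $\beta>1$,*
$$\sup_{\text{instances}}\ \limsup_{T\to\infty}\frac{\log\mathrm{Reg}(T)}{\log T}=\theta .$$
*For any $\beta>0$, the regret is $O(\log T)$ on every stochastic instance if and only if $\alpha=2\le\beta$ (when $K\ge3$), or $\min\{\alpha,\beta\}=2$ (when $K=2$). Hence FTPL is BOBW for all $K$ if and only if $\alpha=2\le\beta$.*

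*Proof.* If $\gamma\ge a-1$, Theorem 4.1 bounds the exponent by $\theta$. Otherwise $\theta=1/2$, and Lemma 2.2 with $\rho_j\le C$ applies. For the lower bound, use Theorem 4.2(1) if $a\le2$, and Theorem 4.2(2) with $\varepsilon\to0$ if $a>2$.

Since $\gamma\le a$, we have $\theta\ge0$, with equality exactly when $a=\gamma=2$. In that case Theorem 4.1 gives logarithmic regret. If $\beta\le1$, Theorem 4.2(1) gives polynomial regret. Finally, Corollary 3.2 applies when $\alpha=2\le\beta$. ∎

**Remark 4.4.** The asymmetric Pareto example of [11] has $(\alpha,\beta)=(2,3)$. It lies outside the range $\beta\ge\alpha+2$, and Corollary 4.3 shows that it is BOBW. Its mirror image has indices $(3,2)$. The two distributions define the same policy for $K=2$, and both are minimax optimal for all $K$. For $K\ge3$, however, the mirror image has $\theta=1/2$. The difference between two and three arms therefore affects the regret itself, and not only its analysis.

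## 5 Conclusion

For polynomial tails and learning rate $m/\sqrt t$, we have found the exact conditions for minimax optimality and for BOBW, together with the stochastic exponent for all $\alpha,\beta>1$. The lower bounds do not apply to data-dependent learning rates. They show that a change of policy, such as the one in [9], is needed when $\alpha\ne2$. We leave open the exact exponent of each individual instance, and whether Theorem 3.3(2) holds for oblivious adversaries.

## A Basic estimates

Translating $\mathcal D$ changes neither the policy nor membership in $\mathfrak T_{\alpha,\beta}$, so we assume $F(0)=1/2$. We write $\mathbb E_t$ for expectation given the history before round $t$.

**Lemma A.1.**

- (a) $\phi_i(\lambda)\ge c(K^{1/\alpha}+\underline\lambda_i)^{-\alpha}$.
- (b) $c(1+x)^{-\gamma}\le\Pr[r_1-r_2>x]\le C(1+x)^{-\gamma}$ for $x\ge0$.
- (c) $\phi_i(\lambda)\le C(1+\underline\lambda_i)^{-\gamma}$ and $1/\phi_i(\lambda)\le C(K+\underline\lambda_i^{\,a})$.
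- (d) If $i,j,l$ are distinct, $x=\lambda_i-\lambda_l>0$ and $g=\lambda_i-\lambda_j\ge0$, then $\phi_i(\lambda)\le Cx^{-\alpha}+Cx^{-\gamma}(1+g)^{-\gamma}$.
- (e) If $\lambda_i\le\lambda_j$, then $\phi_i(\lambda)\ge\phi_j(\lambda)$. In particular, a leader has probability at least $1/K$.

*Proof.* (a) Put $y=K^{1/\alpha}$. Arm $i$ wins if $r_i>\underline\lambda_i+y$ and all other perturbations are at most $y$. Since $\bar F(y)\le\min\{1/2,C/K\}$, we have $F(y)^{K-1}\ge c$.

(b) The probability lies between $\frac12\max\{\bar F(x),F(-x)\}$ and $\bar F(x/2)+F(-x/2)$.

(c) A trailing arm must beat a leader, so (b) gives the first bound. The second follows from (a) if $K\ge3$ and from (b) if $K=2$.

(d) If $i$ wins, then either $r_i\ge x/2$, or both $r_l\le-x/2$ and $r_i-r_j\ge g$. The last two events are independent.

(e) If $j$ wins, exchanging $r_i$ and $r_j$ makes $i$ win. ∎

**Proof of Lemma 2.2.** Let $\Phi(\lambda)=\mathbb E\max_j(r_j-\mathbb Er_j-\lambda_j)$ and $\Phi_t(L)=\Phi(\eta_tL)/\eta_t$. Then $\nabla\Phi=-\phi$, and Jensen's inequality gives $\Phi_t(L)\ge-\min_jL_j$. Moreover,
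$$\Phi_t-\Phi_{t-1}\le(\eta_t^{-1}-\eta_{t-1}^{-1})\Phi(0),\qquad \Phi(0)\le C+\int_0^\infty\min\{1,CKx^{-\alpha}\}\,dx\le CK^{1/\alpha}.$$
With $\lambda=\eta_t\hat L_t$ and $j=I_t$,
$$\Phi_t(\hat L_{t+1})-\Phi_t(\hat L_t)+\langle w_t,\hat\ell_t\rangle=\frac1{\eta_t}\int_0^{\eta_t\hat\ell_{t,j}}\big(\phi_j(\lambda)-\phi_j(\lambda+he_j)\big)dh\le\frac{\eta_t}2\rho_j(\lambda)w_{t,j}\hat\ell_{t,j}^{\,2}.$$
By (1), the conditional mean of the right side is at most $\eta_t\sum_j\rho_j(\lambda)$. Summing over $t$ gives
$$\mathbb E\Big[\sum_{t\le T}\langle w_t,\hat\ell_t\rangle-\min_j\hat L_{T+1,j}\Big]\le\frac{\Phi(0)}{\eta_T}+\sum_{t\le T}\eta_t\,\mathbb E\sum_j\rho_j(\eta_t\hat L_t).$$
Now write $\min_j\hat L_{T+1,j}=\hat L_{T+1,i}-\underline{\hat L}_{T+1,i}$ and use unbiasedness. ∎

## B Proof of Theorem 3.1: stability

Assume $\lambda_1\le\dots\le\lambda_K$ and $\sigma_i=i$. Let $Y_i=\max_{j\ne i}(r_j+\lambda_i-\lambda_j)$, whose distribution function is
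$$G_i(y)=\prod_{j\ne i}F(y-\lambda_i+\lambda_j).$$
Then $\phi_i(\lambda+he_i)=\mathbb E\bar F(Y_i+h)$, and
$$\phi_i\ge G_i(y)\bar F(y)\quad\text{for all }y.\tag{2}$$

We claim that $\bar F(y)-\bar F(y+h)\le Ch\bar F(y)/(1+|y|)$ for all $y$ and all $h>0$. For $y\ge0$ this follows from Definition 2.1. For $y<0$ we have $\bar F(y)\ge1/2$, so the claim is trivial if $h\ge(1+|y|)/2$. For smaller $h$ it holds because $f\le C/(1+|y|)$ on $[y,y+h]$. Therefore
$$\rho_i\le\frac C{\phi_i}\,\mathbb E\frac{\bar F(Y_i)}{1+|Y_i|}\le C.\tag{3}$$
Since $\bar F(z)/(1+|z|)\le C\int_{\max\{1,z\}}^\infty y^{-\alpha-2}dy$, we also get
$$\rho_i\le C\int_1^\infty\frac{G_i(y)}{\phi_i}\,y^{-\alpha-2}\,dy.\tag{4}$$

**Lemma B.1.** *Let $l\in\{k,k+1\}$ and $i>l$. Suppose that $(l-k+1)\beta\ge\alpha$ and $\lambda_l-\lambda_k\le1+\lambda_i-\lambda_l$. Then $\rho_i\le C(i-l)^{-1/\alpha}$.*

*Proof.* By the bounds on the right tail, there is a constant $A\ge1$ with $F(Ay)-F(y)\ge cy^{-\alpha}$ for all $y\ge1$. Fix $y\ge1$, and set $u=\lambda_i-\lambda_l$ and $y'=\lambda_i-\lambda_k+Ay$. Then $y\le y'\le C(y+u)$, so (2) gives
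$$\frac{G_i(y)}{\phi_i}\le C(y+u)^\alpha\prod_{j\ne i}\frac{F(y-\lambda_i+\lambda_j)}{F(Ay-\lambda_k+\lambda_j)}.$$
Every factor is at most 1. For $l<j<i$, the factor is at most $F(y)/F(Ay)\le\exp(-cy^{-\alpha})$. For $k\le j\le l$, it is at most
$$2F(y-u)\le C\Big(\frac y{y+u}\Big)^\beta.$$
This last inequality is trivial if $u\le2y$, and otherwise follows from $u-y\ge(y+u)/3$.

Since $(l-k+1)\beta\ge\alpha$, we obtain $G_i(y)/\phi_i\le Cy^\alpha\exp(-c(i-l)y^{-\alpha})$. By (4),
$$\rho_i\le C\int_0^\infty y^{-2}e^{-c(i-l)y^{-\alpha}}dy\le C(i-l)^{-1/\alpha}.\qquad∎$$

**Part 2.** Use Lemma B.1 with $k=l=1$ for $i\ge2$, and (3) for $i=1$.

**Part 3.** Let $u=\underline\lambda_i$. By (3) we may assume $u\ge2$. Split the expectation in (3) at $Y_i=u/2$ and apply (2) at $y=u$. Keeping only the factor of arm 1 in the ratio of the $G_i$, we get
$$\rho_i\le\frac Cu+\frac{C\,G_i(u/2)}{G_i(u)\bar F(u)}\le\frac Cu+Cu^\alpha F(-u/2)\le\frac Cu.$$

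**Part 1.** By part 2 we may assume $\alpha/2\le\beta<\alpha$. Definition 2.1 then gives $f(x)/F(x)\le C/(1+|x|)$ on $\mathbb R$. Put $d_j=\lambda_{j+1}-\lambda_j$, and let $n\in[K]$ be the largest index such that
$$d_j>1+\lambda_n-\lambda_{j+1}\quad\text{for all }j<n.\tag{5}$$

*Arms $i\ge n+2$.* By maximality, some $k\le n$ satisfies $d_k\le1+\lambda_{n+1}-\lambda_{k+1}$. Lemma B.1 with $l=k+1$ gives $\rho_i\le C(i-n-1)^{-1/\alpha}$. These arms contribute at most $CK^{1-1/\alpha}$.

*Arms $i<n$.* By (5), $1+\lambda_n-\lambda_j>2(1+\lambda_n-\lambda_{j+1})$ for $j<n$, and hence $d_j>2^{n-1-j}$. So every other arm is at distance at least $\delta=2^{n-1-i}$ from arm $i$. For $|y|\le\delta/2$, the density of $Y_i$ satisfies
$$G_i'(y)=G_i(y)\sum_{j\ne i}\frac fF(y-\lambda_i+\lambda_j)\le\frac{CK}\delta G_i(y).$$
Split the expectation in (3) at $|Y_i|=\delta/2$ and use (2):
$$\rho_i\le\frac C\delta+\frac{CK}\delta\int_{-\delta/2}^{\delta/2}\frac{dy}{1+|y|}\le\frac{CK}{\sqrt\delta}.$$
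These arms contribute at most $C\sum_{s\ge0}\min\{1,K2^{-s/2}\}\le C\log K\le CK^{1-1/\alpha}$.

At most two arms remain, and (3) covers them. ∎

## C Proof of Theorem 3.3: adversarial lower bounds

The upper bound in part 2 follows from Lemma 2.2 and (3).

### C.1 An oblivious adversary

Let the losses be zero except in the last $n\le T/2$ rounds, where they equal $\mathbf 1-e_1$. After $s$ of these rounds, $\hat L_{t,1}=0$ and $\mathbb E\hat L_{t,i}=s$ for $i\ne1$. Also $\eta_t\le2\eta_T$ in these rounds.

If $\beta\le1$, take $n=\lfloor T/2\rfloor$. Lemma A.1(b) and Jensen's inequality give regret at least $c\sum_{s<n}(1+2\eta_Ts)^{-1}=\Omega(\sqrt T\log T)$. This proves part 1.

For part 2, take $n=\lfloor K^{1/\alpha}/\eta_T\rfloor$. Lemma A.1(a) and Jensen's inequality give $\mathbb Ew_{t,i}\ge c/K$ in the last $n$ rounds. So for large $T$,
$$\mathrm{Reg}^*(T)\ge cK^{1/\alpha}\sqrt T/m.\tag{6}$$

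### C.2 An unstable configuration

Assume from now on that $1<\beta<\alpha/2$ and $f>0$. For $j\ne i$,
$$\partial_j\phi_i(\lambda)=\int f(z+\lambda_i)f(z+\lambda_j)\prod_{l\ne i,j}F(z+\lambda_l)\,dz>0,\qquad-\partial_i\phi_i=\sum_{j\ne i}\partial_j\phi_i.\tag{7}$$
These derivatives are continuous because translation is continuous in $L^2$. Thus $\Phi$ is $C^2$, and its Hessian is the Laplacian of a complete graph with positive weights. Put $\kappa=\int f^2$ and $S(\lambda)=\sum_i-\partial_i\phi_i(\lambda)/\phi_i(\lambda)$.

**Lemma C.1.** *For each $K\ge2$ there is $\lambda^*\in\mathbb R^K$ with two tied leaders and $S(\lambda^*)\ge\kappa K$.*

*Proof.* One arm has $S=0$, and two tied arms have $S=4\kappa$. It therefore suffices to show that adding two arms at $-d$ to a fixed configuration raises $S$ by at least $3\kappa$ when $d$ is large.

Each new arm has probability at most $1/2$. By (7), it also has $\liminf_{d\to\infty}(-\partial_i\phi_i)\ge\kappa$. The new arms thus contribute at least $4\kappa-o(1)$.

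For an old arm $i$, the integrand of $\phi_i=\int f(z+\lambda_i)\prod_{j\ne i}F(z+\lambda_j)dz$ is multiplied by $F(z-d)^2$. The same holds for the integrands in (7) with $j$ old. Since $f(x)/F(x)\le C/(1+|x|)$, the ratio $F(z-d)/F(-d)$ tends to 1 for each $z$, and it is bounded by $C$ on $z\le d/2$. The range $z>d/2$ contributes $O(d^{-\alpha})$ to $\phi_i$, which is $o(F(-d)^2)$ because $2\beta<\alpha$. Dominated convergence and Fatou's lemma give
$$\frac{\phi_i^{\rm new}}{F(-d)^2}\to\phi_i^{\rm old},\qquad\liminf_{d\to\infty}\frac{-\partial_i\phi_i^{\rm new}}{F(-d)^2}\ge-\partial_i\phi_i^{\rm old}.$$
So the contribution of the old arms decreases by at most $o(1)$. ∎

### C.3 An adversary that maintains this configuration

Let $p=\phi(\lambda^*)$. By Lemma A.1(e), every $p_i\le1/2$. The adversary plays
$$\ell_t=0\quad(t\text{ odd}),\qquad\ell_t=\tfrac12(\mathbf 1+e_{I_{t-1}}-p)\in[\tfrac14,1]^K\quad(t\text{ even}).$$
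In the rest of this section $t$ is even. The symbols $O$ and $o$ refer to $t\to\infty$. They are uniform in the history but may depend on $K$, $m$ and $\mathcal D$.

We have $\hat L_t=\hat L_{t-1}$. Under a common perturbation vector, rounds $t-1$ and $t$ choose different arms only if some $r_i-r_j$ lies between $\eta_tD$ and $\eta_{t-1}D$, where $D=\hat L_{t,i}-\hat L_{t,j}$. The density of $r_i-r_j$ at $x$ is at most $2\sup_{|z|\ge|x|/2}f(z)\le C/(1+|x|)$. Hence $w_{t-1}=w_t+O(1/t)$, and
$$\mathbb E_{t-1}\hat\ell_t=\mathbb E_{t-1}\ell_t=\tfrac12(\mathbf 1+w_t-p)+O(1/t).\tag{8}$$
Comparing the learner with the mixture $p$ of arms gives
$$\mathrm{Reg}(T)\ge\frac12\sum_{t\le T\text{ even}}\mathbb E\|w_t-p\|^2-O(\log T).\tag{9}$$

To bound this sum, we work on $\mathbb R^K/\mathbb R\mathbf 1$ with the norm $\operatorname{osc}\lambda=\max_i\lambda_i-\min_i\lambda_i$. The function
$$V(\lambda)=\Phi(\lambda)-\Phi(\lambda^*)+\langle p,\lambda-\lambda^*\rangle$$
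is well defined and strictly convex there, with gradient $p-\phi(\lambda)$ and minimum $V(\lambda^*)=0$. It is therefore coercive, and $\|\phi(\lambda)-p\|$ is bounded away from zero outside any neighborhood of $\lambda^*$.

Take a smooth $\chi$ with $0\le\chi'\le1$ that equals the identity near 0 and is constant on $[1,\infty)$. Let $H=\chi\circ V$. Then $0\le H\le1$, the Hessian of $H$ is bounded and uniformly continuous, and $H$ is constant on $\{\operatorname{osc}\ge\Lambda\}$ for some $\Lambda$. With $\lambda_t=\eta_t\hat L_t$, we claim that for all large even $t$,
$$\Gamma_t:=\mathbb E_{t-1}[H(\lambda_{t+2})-H(\lambda_t)]\ge\frac{\kappa K}{64}\eta_t^2-\eta_t\|w_t-p\|^2.\tag{10}$$
Note that $\lambda_{t+2}=\sqrt{t/(t+2)}\,(\lambda_t+\eta_t\hat\ell_t)$.

*Case $\operatorname{osc}\lambda_t\le\Lambda+2$.* All $w_{t,i}$ are bounded below, so $\hat\ell_t$ has bounded moments by (1). It has only one nonzero coordinate, so Taylor's formula and (8) give
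$$\Gamma_t=-\frac{\eta_t}2\chi'(V(\lambda_t))\|w_t-p\|^2+\frac{\eta_t^2}2\sum_i\partial_i^2H(\lambda_t)\,\mathbb E_{t-1}\hat\ell_{t,i}^{\,2}+O\Big(\frac{\|w_t-p\|}t\Big)+o\Big(\frac1t\Big).$$
Near $\lambda^*$ we have $\partial_i^2H=-\partial_i\phi_i$. Also $\mathbb E_{t-1}\hat\ell_{t,i}^{\,2}\ge1/(16w_{t,i})$, so the second term is at least $\eta_t^2S(\lambda_t)/32$. By Lemma C.1 and continuity, (10) holds for large $t$ on a small fixed neighborhood of $\lambda^*$.

Outside that neighborhood, $\|w_t-p\|$ is bounded below and $\Gamma_t\ge-\frac{\eta_t}2\|w_t-p\|^2-O(1/t)$. This also gives (10), since $1/t=o(\eta_t)$.

*Case $\operatorname{osc}\lambda_t>\Lambda+2$.* Fix a leader $j$. For large $t$, the value of $H$ can change only if $\eta_t\hat\ell_{t,j}\ge1$. By (1) and Lemma A.1(e), this has probability at most $2K\eta_t^2$. So $\Gamma_t\ge-O(1/t)$, and (10) follows as before.

Now divide (10) by $\eta_t$, take expectations and sum. Since $0\le H\le1$ and $1/\eta_t$ increases, summation by parts bounds the left side by $1/\eta_T$. Together with (9), this gives
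$$\mathrm{Reg}^*(T)\ge\Big(\frac{\kappa Km}{128}-\frac1{2m}\Big)\sqrt T-O(\log T).$$
By (6), $\sqrt T/m\le C\,\mathrm{Reg}^*(T)$. Hence $\mathrm{Reg}^*(T)\ge cKm\sqrt T$ for large $T$. This bound and (6) prove part 2. ∎

## D Proof of Theorem 4.1: stochastic upper bound

Let $\mathcal O$ be the set of optimal arms and $\mu_*$ their mean. Call round $t$ *bad* if no optimal arm is a leader of $\hat L_t$.

### D.1 The number of bad rounds

Call arm $i$ *near* in round $t$ if $\eta_t\underline{\hat L}_{t,i}\le1$. By Lemma A.1(a), a near arm has $w_{t,i}\ge w_0:=c/K$. Put $\zeta=\Delta w_0/8$.

**Lemma D.1.** *The expected number of bad rounds is at most $B:=\frac4{\zeta\Delta}\big(\log K+2Km^2/\zeta\big)$.*

*Proof.* Expanding the exponential and using (1), a near arm satisfies
$$\mathbb E_t[e^{\pm\zeta\hat\ell_{t,i}}-1]\le\pm\zeta\mu_i+2\zeta^2/w_0=\pm\zeta\mu_i+\zeta\Delta/4.\tag{11}$$
We use the exponential-weights potential
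$$W_t=\log\Big(1+\sum_{i\notin\mathcal O}\exp\big(-\zeta(\hat L_{t,i}-\min_{j\in\mathcal O}\hat L_{t,j})\big)\Big)\ge0.$$
Let $j$ attain the inner minimum in round $t$. Let $q$ be the distribution on $\{j\}\cup\mathcal O^c$ with $q_i\propto e^{-\zeta\hat L_{t,i}}$, and put $Q_t=1-q_j$. This set contains a leader, so any of its arms that is not near has $q_i\le e^{-\zeta/\eta_t}$.

Replacing the minimum in $W_{t+1}$ by $\hat L_{t+1,j}$ can only increase $W_{t+1}$. At most one coordinate of $\hat\ell_t$ is nonzero, so
$$W_{t+1}-W_t\le\sum_{i\notin\mathcal O}q_i(e^{-\zeta\hat\ell_{t,i}}-1)+\min\big\{Q_t(e^{\zeta\hat\ell_{t,j}}-1),\ \zeta\hat\ell_{t,j}\big\}.$$
For near arms we apply (11). If $i\notin\mathcal O$ is not near, its term is at most $0\le-q_i\zeta\mu_i+\zeta e^{-\zeta/\eta_t}$. If $j$ is not near, the last term has conditional mean at most $\zeta\mu_*\le Q_t\zeta\mu_*+\zeta e^{-\zeta/\eta_t}$. Altogether,
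$$\mathbb E_t[W_{t+1}-W_t]\le-\tfrac12\zeta\Delta Q_t+K\zeta e^{-\zeta/\eta_t}.$$
Sum over $t$, using $W_1\le\log K$ and $\sum_te^{-\zeta\sqrt t/m}\le2m^2/\zeta^2$. The lemma follows because $Q_t\ge1/2$ in every bad round. ∎

### D.2 Drift of an estimated gap

Fix a suboptimal arm $i$. Define
$$v(x)=\frac{(1+x)^{1-\gamma}}{\gamma-1}\quad(x\ge0),\qquad v(x)=v(0)-x\quad(x<0).$$
This function is positive, decreasing, convex and 1-Lipschitz. For $x,s\ge0$ and $y=1+x$, Taylor's formula gives
$$\begin{aligned}v(x+s)&\le v(x)-y^{-\gamma}s+Cy^{-\gamma-1}s^2,\\ v(x-s)&\le v(x)+y^{-\gamma}s+Cy^{-\gamma-1}s^2(1+s)^{\gamma+1}.\end{aligned}\tag{12}$$
The second line uses $y\le(1+s)(1+\max\{x-s,0\})$ to bound $v''$ on $[x-s,x]$.

Let $D_t=\underline{\hat L}_{t,i}$ and $y_t=1+\eta_tD_t$, and set
$$U_t=v(\eta_tD_t)/\eta_t,\qquad\tilde U_{t+1}=v(\eta_tD_{t+1})/\eta_t.$$
Suppose that $K\eta_t\le1$. Let $j$ be a leader, chosen optimal if the round is not bad. Then $D_{t+1}\ge D_t+\hat\ell_{t,i}-\hat\ell_{t,j}$.

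In a bad round, the Lipschitz property gives $\mathbb E_t\tilde U_{t+1}-U_t\le1$. In any other round we apply (12) according to whether $i$ or $j$ is played. By (1) and Lemma A.1(c,e),
$$\mathbb E_t\hat\ell_{t,i}^{\,2}\le C(K+y_t^a),\qquad\mathbb E_t(\eta_t\hat\ell_{t,j})^k\le k!\,K\eta_t^2\quad(k\ge2).$$
Thus, in both kinds of round,
$$\mathbb E_t\tilde U_{t+1}-U_t\le-\Delta_iy_t^{-\gamma}+C\eta_t(K+y_t^a)y_t^{-\gamma-1}+2\cdot\mathbb 1[t\text{ bad}].$$

Next we change the learning rate. For $x\ge0$ we have $v(x)-xv'(x)\le\gamma v(x)$. Hence the logarithmic derivative of $s\mapsto s\,v(D_{t+1}/s)$ is at most $\gamma/s$, and
$$U_{t+1}\le(\eta_t/\eta_{t+1})^\gamma\tilde U_{t+1}\le(1+C/t)\tilde U_{t+1}.$$
So for a constant $C_2\ge1$ depending only on $\mathcal D$,
$$\mathbb E_tU_{t+1}-U_t\le-\Delta_iy_t^{-\gamma}+C_2\Big(K\eta_ty_t^{-\gamma}+\eta_ty_t^{a-1-\gamma}+\frac{y_t^{1-\gamma}}{t\eta_t}+\mathbb 1[t\text{ bad}]\Big).\tag{13}$$

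Let $t_0=\lceil(4C_2Km/\Delta)^2\rceil$. For $t\ge t_0$ we have $C_2K\eta_t\le\Delta_i/4$, and in particular $K\eta_t\le1$. For $b>0$ and $0<s\le\gamma$,
$$b\,y^{s-\gamma}\le\frac{\Delta_i}4y^{-\gamma}+\frac{\Delta_i}4\Big(\frac{4b}{\Delta_i}\Big)^{\gamma/s}.$$
Indeed, the first term on the right suffices if $by^s\le\Delta_i/4$, and the second suffices otherwise. Apply this to (13) with $s=a-1$ and with $s=1$, and sum over $t$:
$$\frac{\Delta_i}4\sum_{t=t_0}^T\mathbb Ey_t^{-\gamma}\le\frac{v(0)}{\eta_{t_0}}+C_2B+C\Delta_i\sum_{t\le T}\Big[(\eta_t/\Delta_i)^{\frac\gamma{a-1}}+(t\eta_t\Delta_i)^{-\gamma}\Big].$$
By Lemma A.1(c), $w_{t,i}\le Cy_t^{-\gamma}$. Summing over the suboptimal arms proves the theorem with $C_1=t_0+CK(\eta_{t_0}^{-1}+B)$. For $m=1$, this is at most $CK^4/\Delta^3$. ∎

## E Proof of Theorem 4.2: stochastic lower bounds

**Part 1.** Here $\hat L_{t,1}=0$ and $\mathbb E\hat L_{t,2}\le t$. Arm 1 is not played when arm 2 beats it. Lemma A.1(b) and Jensen's inequality therefore give
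$$\mathbb E[1-w_{t,1}]\ge c\,\mathbb E(1+\eta_t\hat L_{t,2})^{-\gamma}\ge c(1+m\sqrt t)^{-\gamma}.$$

**Part 2.** If $K=2$, read "arm 3" as arm 2 below. The symbols $O$ and $o$ refer to $T\to\infty$ and may depend on $K$, $m$, $\mathcal D$ and the instance. Put
$$\xi=\frac1{2\min\{\gamma,a-1\}},\qquad\text{so that}\qquad\theta=1-\gamma\xi.$$
Let $D_{t,i}=\hat L_{t,i}-\hat L_{t,1}$ for $i=2,3$. Call a round $t\le T$ *active* if $\eta_t\min\{D_{t,2},D_{t,3}\}\le T^{\xi+\varepsilon}$. By Lemma A.1(b), an active round has $1-w_{t,1}\ge cT^{-\gamma(\xi+\varepsilon)}$. It thus suffices to show that the expected number of active rounds is at least $T/10$.

Call a round *quiet* if it is not active and $\max\{D_{t,2},D_{t,3}\}\le T^2$. By Markov's inequality, this last condition fails with probability at most $2/T$ in each round. We will bound the expected number $n_T$ of quiet rounds.

*Step 1: in a quiet round, some difference has oversized jumps.* Write $\{b,b'\}=\{2,3\}$ with $D_{t,b}\ge D_{t,b'}$. Put $x=\eta_tD_{t,b}>T^{\xi+\varepsilon}$ and $G=D_{t,b}-D_{t,b'}$.

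If $K=2$, Lemma A.1(c) gives $w_{t,b}\le Cx^{-a}$. If $K\ge3$, Lemma A.1(d) gives either this bound or $w_{t,b}\le Cx^{-\gamma}(1+\eta_tG)^{-\gamma}$. Since $1/\eta_t\le\sqrt T/m$, the two alternatives imply, respectively,
$$w_{t,b}(1+D_{t,b})=O(\sqrt T\,x^{1-a}),\qquad w_{t,b}(1+G)=O(\sqrt T\,x^{-\gamma}).$$
Both right sides are $O(T^{-\varepsilon})$, by the choice of $\xi$ and because $\min\{\gamma,a-1\}>1$. Hence there is an arm $j\in\{1,2,3\}\setminus\{b\}$ such that $X=\hat L_{t,b}-\hat L_{t,j}$ satisfies
$$0\le X\le T^2,\qquad w_{t,b}(1+X)=O(T^{-\varepsilon}).\tag{14}$$

*Step 2: a convex function detects these jumps.* Define
$$h(z)=\int_0^{|z|}\min\Big\{1,\frac{\log(1+s)}{3\log T}\Big\}ds,\qquad Z_t=h(D_{t,2})+h(D_{t,3})+h(D_{t,3}-D_{t,2}).$$
The function $h$ is even, convex and 1-Lipschitz, with $h(0)=0$. Split the increment of each of the three terms of $Z_t$ into its linear part and a nonnegative remainder. By unbiasedness, the linear parts have total conditional mean at least $-3\Delta_3$.

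In a quiet round, take $X$ from (14). Then $h(X)$ is one of the three terms. Put $s_0=T^{\varepsilon/2}(1+X)$. We have $h'(X)\le2/3+o(1)$ and $\varepsilon\le1$, so for large $T$,
$$h'(X+s)-h'(X)\ge\varepsilon/6\qquad\text{for all }s\ge s_0.$$
When $I_t=b$, the remainder of this term is therefore at least $\frac\varepsilon6(\hat\ell_{t,b}-s_0)$. By (14), its conditional mean is at least
$$\frac\varepsilon6(\mu_b-w_{t,b}s_0)\ge\frac\varepsilon6(\mu_2-o(1)).$$
Since $Z_1=0$, summing over rounds gives
$$\mathbb EZ_{T+1}\ge\frac\varepsilon6(\mu_2-o(1))\,n_T-3\Delta_3T.\tag{15}$$

*Step 3: the function cannot grow quickly.* Regret against arm 1 is nonnegative, so Lemma 2.2 and (3) give $\mathbb E\underline{\hat L}_{T+1,1}=O(\sqrt T)$. Also $|D_{T+1,i}|\le D_{T+1,i}+2\underline{\hat L}_{T+1,1}$ and $\mathbb ED_{T+1,i}=\Delta_iT$. Hence
$$\mathbb EZ_{T+1}\le2\,\mathbb E|D_{T+1,2}|+2\,\mathbb E|D_{T+1,3}|\le4\Delta_3T+O(\sqrt T).$$
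Comparing this with (15) and using $\varepsilon\mu_2=50\Delta_3$, we get $n_T\le(42/50+o(1))T$. For large $T$, the expected number of active rounds is therefore at least $T-n_T-2\ge T/10$. ∎
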